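# AR-sieve Bootstrap for High-dimensional Time Series with Singular Factor Spectra: A Counterexample and a Critical Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factor-based AR-sieve bootstrap fits an autoregression of order $p$ to factors estimated from $N$ series of length $T$. Its theory relies on mixing and on a nonsingular factor spectrum, and takes $p=o(N^{1/11})$. We show that the two conditions cannot both be removed. For each integer $d\ge1$, we construct Gaussian two-factor models, indexed by $\beta>0$, with autocovariances $O(|k|^{-d-1})$ and a spectral density that is singular only at frequency zero. If $p\to\infty$, $p^{2d}=o(N)$ and $p^{4d+3}=o(T)$, the bootstrap multiplies the limiting variance of a nondegenerate mean statistic by $\prod_{j>d}(1+4\beta^2/j^2)^{(-1)^j}$. The limiting coverage can be arbitrarily small. We also locate the critical order up to logarithms, for strong two-sided linear factors with coefficient tails $O(1/m)$, well-conditioned i.i.d. noise, finite fourth moments and $p^7=o(T)$. In this class the bootstrap is always valid if $p\gg\sqrt N\log^2N$, and it can fail whenever $p\ll\sqrt N$.

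## 1 Introduction

The autoregressive (AR) sieve bootstrap resamples a time series from a fitted autoregression of growing order (Kreiss 1988; Bühlmann 1997). Kreiss, Paparoditis and Politis (2011) determined its range of validity for series with a strictly positive spectral density, and Meyer and Kreiss (2015) treated vector series. In this theory the sample mean is the safest statistic, because its limit law depends only on second moments.

Bi, Shang, Yang and Zhu (2021), henceforth BSYZ, brought the method to high dimensions. They estimate a factor model as in Lam, Yao and Bathia (2011) and resample the estimated factors. Their Theorem 4.1 gives validity for mean statistics. It assumes, among other things, $\psi$-mixing, a nonsingular long-run covariance matrix of the factors, and
$$p^{11/2}(N^{-1/2}+T^{-1/2})\to0. \tag{1}$$
Under (1), additional series can only help.

Later work on this factor model has relaxed the strength of the factors (Bi, Han, Nie and Yang 2022; Lyu and Yuan 2025). We are concerned instead with their spectral rank. A factor spectrum is singular when a combination of factors has been over-differenced, or when there are fewer shocks than factors. Singular autoregressions have been studied for rational spectra (Anderson and Deistler 2008; Forni, Hallin, Lippi and Zaffaroni 2017), and Poskitt (2007) studied AR approximation of noninvertible scalar series.

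Two negative results are related to ours. AR spectral approximations can fail at a point for irregular scalar spectra (Rakhmanov 1979). Standard long-run covariance estimates also need correction for antipersistent components (Robinson 2005). Neither result suggests that a sieve can misstate the long-run variance of an ordinary AR(1) component when the joint spectrum has as many derivatives as we please.

In this article, we show that this happens, and we compute the error exactly. One factor is a Gaussian AR(1) series, the other is an over-differenced ARMA series, and a two-sided filter links them. One version of the example satisfies the summability and full-rank Assumption 4.1 of BSYZ, and its bootstrap undercovers for *every* diverging order allowed by (1). The example violates their mixing and long-run covariance conditions, so it limits extensions of their theorem without contradicting it.

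We also identify a remedy. Idiosyncratic noise leaves a spectral floor of order $1/N$ in the estimated factors, and a long enough autoregression detects this floor. For linear factors with coefficient tails $O(1/m)$, and in the range $p^7=o(T)$, the required order is $\sqrt N$ up to a factor $\log^2N$. More series therefore demand more lags. The upper bound on $p$ in terms of $N$ in (1) is replaced by a lower bound.

Section 2 describes the model and its AR-sieve representation, and Section 3 recalls the bootstrap. Section 4 states the results, and Section 5 concludes. The theorems are proved in Appendix A, using auxiliary lemmas from Appendix B.

## 2 Factor-based AR-sieve representation

Consider
$$y_t=Qf_t+u_t,\qquad t=1,\dots,T,\qquad Q^\top Q=NI_r,$$
where $r$ is fixed and known, $\{f_t\}$ is stationary with mean zero, and $\{u_t\}$ is white noise with covariance $\Sigma_u$, independent of $\{f_t\}$. Write
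$$\Gamma(k)=\mathbb Ef_{t+k}f_t^\top,\qquad W(\theta)=\sum_k\Gamma(k)e^{ik\theta},\qquad \Omega=W(0).$$
We omit the factor $1/(2\pi)$ from spectral densities.

With $Q$ known, the estimated factors would be $x_t=Q^\top y_t/N$. Their spectral density is
$$W_N=W+R_N,\qquad R_N=Q^\top\Sigma_uQ/N^2.$$
Let $A_p(z)=I_r-\sum_{l=1}^pA_{l,p}z^l$ be the error filter of the best linear predictor of $x_t$ from $p$ lags, and let $\Sigma_p$ be the error covariance. The long-run covariance of this autoregression is
$$\Omega_{p,N}=A_p(1)^{-1}\Sigma_pA_p(1)^{-\top}.$$

We use two measures of conditioning:
$$\ell_N=\min_\theta\lambda_{\min}\{W_N(\theta)\},\qquad \lambda_{p,N}=\lambda_{\min}\{\operatorname{Cov}(x_t,\dots,x_{t-p})\}\ge\ell_N .$$

**Remark 2.1.** Lemma 4.1 of BSYZ asserts that $W$ is bounded away from singularity. This is a separate condition. For example, $f_t=\varepsilon_t+\varepsilon_{t-1}$ with independent random signs satisfies the hypotheses of that lemma, but $W(\pi)=0$.

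## 3 Factor-based AR-sieve bootstrap

### 3.1 Conditions on the factor model

**Assumption 3.1.**

(i) $f_t=\sum_{j\in\mathbb Z}B_j\varepsilon_{t-j}$, where the $\varepsilon_t\in\mathbb R^q$ are i.i.d. with mean zero, identity covariance and finite fourth moments. Moreover,
$$\sum_{|j|\ge m}\|B_j\|\le K/m\qquad(m\ge1).$$
The law of $\{f_t\}$ does not depend on $N$ or $T$.

(ii) $M_f=\sum_{k=1}^{k_0}\Gamma(k)\Gamma(k)^\top$ is nonsingular for a fixed $k_0\ge1$.

(iii) The $u_t$ are i.i.d. with mean zero and independent of $\{\varepsilon_t\}$. Uniformly in $N$, $K^{-1}I\le\Sigma_u\le KI$ and $\mathbb E(v^\top u_t)^4\le K|v|^4$ for all $v\in\mathbb R^N$.

No condition is placed on the rank of $W$. Part (iii) gives $\ell_N\ge1/(KN)$.

### 3.2 The procedure

**Step 1.** Let $\widetilde\Gamma_y(k)=(T-k)^{-1}\sum_t(y_{t+k}-\bar y)(y_t-\bar y)^\top$. The columns of $\widehat Q/\sqrt N$ are the leading $r$ orthonormal eigenvectors of $\widetilde L=\sum_{k=1}^{k_0}\widetilde\Gamma_y(k)\widetilde\Gamma_y(k)^\top$.

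**Step 2.** Set $\widehat f_t=\widehat Q^\top y_t/N$.

**Step 3.** Fit a VAR($p$) to the centered $\widehat f_t$ by the Yule–Walker equations. Let $\{f_t^*\}$ be its stationary solution, driven by i.i.d. draws from the centered residuals at times $p+1,\dots,T$.

**Step 4.** Set $y_t^*=\widehat Qf_t^*$.

The sample autocovariances in Step 3 may use either divisor, $T$ or $T-k$.

## 4 Asymptotic theory

### 4.1 Regular assumptions

Throughout, $N$ and $p$ are deterministic and tend to infinity with $T$. With $T'=T-p$, the mean statistic of BSYZ and its bootstrap version are
$$S_T=\frac1{\sqrt{T'}}\sum_{t=p+1}^Tc^\top Qf_t,\qquad S_T^*=\frac1{\sqrt{T'}}\sum_{t=p+1}^Tc^\top y_t^* .$$

**Assumption 4.1.** The deterministic vector $c\in\mathbb R^N$ satisfies $|c|+|Q^\top c|=O(1)$, and $\omega_N^2=c^\top Q\Omega Q^\top c$ is bounded away from zero.

Let $d_K$ denote Kolmogorov distance and $\mathcal L^*$ the law given the data. The central limit theorem for linear processes (Brockwell and Davis 1991, Proposition 11.2.2) gives $S_T/\omega_N\Rightarrow\mathcal N(0,1)$. We call the bootstrap *valid* if $d_K\{\mathcal L^*(S_T^*),\mathcal L(S_T)\}\to0$ in probability.

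**Lemma 4.1.** *Suppose that Assumptions 3.1 and 4.1 hold, that $\Omega_{p,N}\to\kappa\Omega$ for some $\kappa>0$, and that $p^3=o(\lambda_{p,N}^2T)$. Then*
$$d_K\{\mathcal L^*(S_T^*/\omega_N),\ \mathcal N(0,\kappa)\}\overset p\to0. \tag{2}$$

### 4.2 Bootstrap failure for mean statistics

Fix an integer $d\ge1$, $\beta>0$ and $\varphi\in(-1,1)$. Let $\varepsilon_t\sim\mathcal N(0,I_2)$. For $z=e^{i\theta}$ with $0\le\theta\le2\pi$, define
$$\sum_jB_jz^j=\frac1{1-\varphi z}\begin{pmatrix}1&0\\-i(1-z)^d\tanh\{\beta(\pi-\theta)\}&(1-z)^d\operatorname{sech}\{\beta(\pi-\theta)\}\end{pmatrix}. \tag{3}$$
The first factor is AR(1), the second is marginally ARMA($1,d$), and $\Omega=\operatorname{diag}\{(1-\varphi)^{-2},0\}$. Assumption 4.1 holds, for instance, if the first column of $Q$ is $\mathbf 1$ and $c=\mathbf 1/N$. Put
$$\kappa_d(\beta)=\frac{\tanh\pi\beta}{\pi\beta}\prod_{j=1}^d\Big(1+\frac{4\beta^2}{j^2}\Big)^{(-1)^{j+1}}=\prod_{j>d}\Big(1+\frac{4\beta^2}{j^2}\Big)^{(-1)^j}. \tag{4}$$
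The second equality follows from Euler's products for $\sinh$ and $\cosh$.

**Theorem 4.1.** *Let the factors be given by (3), and let Assumption 3.1(iii) hold.*

*(i) The factors are purely nondeterministic of full rank, and $\|B_k\|+\|\Gamma(k)\|=O(|k|^{-d-1})$. For all $\varphi$ outside a discrete subset of $(-1,1)$, $M_f$ has distinct positive eigenvalues, so that Assumption 3.1 holds.*

*(ii) If $p^{2d}=o(N)$, then $\Omega_{p,N}\to\kappa_d(\beta)\,\Omega$.*

*(iii) If, in addition, $\varphi$ is as in (i), Assumption 4.1 holds and $p^{4d+3}=o(T)$, then (2) holds with $\kappa=\kappa_d(\beta)$.*

*As $\beta$ ranges over $(0,\infty)$, $\kappa_d(\beta)$ ranges over $(0,1)$ for even $d$ and over $(1,\infty)$ for odd $d$.*

Under (iii), a nominal 95% bootstrap interval for $S_T$ has limiting coverage $2\Phi(z_{0.975}\sqrt{\kappa_d})-1$. Table 1 evaluates these limits.

| $\beta$ | $\kappa_1$ | coverage, $d=1$ | $\kappa_2$ | coverage, $d=2$ |
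|---|---|---|---|---|
| 1 | 1.59 | 0.986 | 0.793 | 0.919 |
| 3 | 3.93 | >0.999 | 0.393 | 0.781 |
| 10 | 12.8 | >0.999 | 0.126 | 0.514 |

*Table 1: Limiting variance ratio and coverage, computed from (4).*

**Remark 4.1.** For $d=2$ we have $\sum_k|k|\,\|\Gamma(k)\|<\infty$, the summability used by BSYZ. The rate conditions become $p^4=o(N)$ and $p^{11}=o(T)$, and both follow from (1). Taking $d$ larger shows that no polynomial rate of decay of the autocovariances rules out the failure.

**Remark 4.2.** The long-run variance itself is easy to estimate here. By Lemma B.2, the Bartlett estimator built from the same $p+1$ sample autocovariances is consistent. The error comes from the way the autoregression extrapolates them.

### 4.3 Bootstrap validity for mean statistics

**Theorem 4.2.** *Under Assumption 3.1, if $p\sqrt{\ell_N}/\log^2p\to\infty$, then $\Omega_{p,N}\to\Omega$. If Assumption 4.1 also holds and $p^3=o(\ell_N^2T)$, the bootstrap is valid.*

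If $W$ is positive definite at every frequency, then $\ell_N$ is bounded below. In that case $p^3=o(T)$, the classical rate of Berk (1974), suffices, with no relation between $p$ and $N$. Without this positivity, we have the following dichotomy.

**Corollary 4.3.** *Suppose that $p^7=o(T)$.*

*(i) If $p/(\sqrt N\log^2N)\to\infty$, the bootstrap is valid in every model satisfying Assumptions 3.1 and 4.1.*

*(ii) There is one factor process satisfying Assumption 3.1 for which the bootstrap is invalid whenever $p/\sqrt N\to0$. This holds for all loadings, noises and vectors $c$ allowed by the assumptions.*

The last result explains why a counterexample must be two-sided and cannot satisfy the mixing condition of BSYZ. Let $\mathsf P_t$ be the projection on the closed linear span of the coordinates of $\{f_s:s\le t\}$.

**Proposition 4.4.** *Let $\{f_t\}$ be any fixed stationary series with summable autocovariances, and let the noise be as in Assumption 3.1(iii). If $\sum_{k\ge1}\mathsf P_0f_k$ converges in $L^2$, then $\Omega_{p,N}\to\Omega$ as $p,N\to\infty$ at arbitrary rates, whatever the rank of $W$. If Assumptions 3.1 and 4.1 also hold and $p^3=o(\lambda_{p,N}^2T)$, the bootstrap is valid.*

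The hypothesis is the linear form of the condition of Gordin (1969). It holds when the $\psi$-mixing coefficients are summable, because they dominate the maximal correlations (Bradley 2005). It also holds under Assumption 3.1 if $B_j=0$ for $j<0$. Indeed, $\sum_{k\ge1}\mathbb E(f_k\mid\varepsilon_s,s\le0)$ then converges in $L^2$, since the coefficient of $\varepsilon_{-j}$ in each partial sum is bounded by $K/(j+1)$.

## 5 Conclusions and discussions

For the factors and noise considered here, either an everywhere nonsingular factor spectrum or summable $\psi$-mixing coefficients make the sieve recover the long-run covariance. Without both, the bootstrap can have arbitrarily poor coverage for the mean. Under Assumption 3.1 and $p^7=o(T)$, the critical order is $\sqrt N$ up to logarithms.

Three questions remain open.

1. We do not know whether the factor $\log^2N$ is needed.
2. For coefficient tails $O(m^{-d})$ with $d\ge2$, Theorem 4.1 gives the lower bound $N^{1/(2d)}$ on the order, but we have no matching upper bound.
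3. The statements about $\Omega_{p,N}$ do not involve $T$, and Theorem 4.1 allows $N$ to be arbitrarily large. The conditions of Corollary 4.3(i), however, force $N=o(T^{2/7})$. We make no claim that this range is optimal.

## Appendix A. Technical proofs of theorems

Constants $C$ do not depend on $N$, $p$ or $T$, and $\mathsf L$ is the lag operator. For row-vector functions on the unit circle, put
$$\langle a,h\rangle_W=\frac1{2\pi}\int_0^{2\pi}aWh^*\,d\theta .$$
Matrices are treated row by row. For a polynomial $a$, $|a|$ is the Euclidean norm of its coefficients. Let $\mathcal P_p$ be the space of row polynomials of degree at most $p$ with zero constant term.

For $b\in\mathbb R^r$, the polynomial $a_b=b^\top A_p(1)^{-1}A_p$ satisfies
$$a_b(1)=b^\top,\qquad a_b\perp\mathcal P_p\ \text{ in }\langle\cdot,\cdot\rangle_{W_N},\qquad \|a_b\|^2_{W_N}=b^\top\Omega_{p,N}b. \tag{5}$$
Taking partial sums of coefficients gives
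$$|h|\le(n+1)\,|(1-z)h|\qquad\text{if }\deg h\le n. \tag{6}$$
We also use the following identity in a real inner product space:
$$\tfrac12\|\delta-\delta'\|^2=-\langle\delta-\delta',\delta'\rangle\qquad\text{if }\|\delta\|=\|\delta'\|. \tag{7}$$

### Proof of Lemma 4.1

Write $\lambda=\lambda_{p,N}$, and use the notation of Lemma B.2. The Yule–Walker fit is equivariant under invertible linear maps. Hence $S_T^*=T'^{-1/2}\sum_t\widehat b^\top x_t^*$, where $x_t^*$ is the sieve bootstrap series built from $\widehat x_t$.

By Lemma B.2, $\|\widehat{\mathsf T}-\mathsf T\|=o_P(\lambda)$. So the norm $\|\cdot\|_\wedge$ defined by $\widehat{\mathsf T}$ equals $\{1+o_P(1)\}\|\cdot\|_{W_N}$, uniformly over polynomials of degree at most $p$. When $\widehat{\mathsf T}$ is positive definite, the fitted VAR is stable. With its Yule–Walker innovation covariance $\widehat\Sigma_p$, it reproduces $\widehat{\mathsf T}$ (Whittle 1963).

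*The fitted long-run covariance.* Fix $b$, and let $\widehat a_b$ and $\widehat\Omega$ be the sample versions of $a_b$ and $\Omega_{p,N}$. By (5), $|a_b|\le C\lambda^{-1/2}$ and $a_b-\widehat a_b=(1-z)h$ with $zh\in\mathcal P_p$. Since $\widehat{\mathsf T}$ is block Toeplitz, $\|h\|_\wedge=\|zh\|_\wedge$. Then (7) and the two orthogonality relations give
$$\tfrac12\|a_b-\widehat a_b\|_\wedge^2=\langle a_b,zh\rangle_{W_N}-\langle a_b,zh\rangle_\wedge\le|a_b(\widehat{\mathsf T}-\mathsf T)|\,|h| .$$
By (6), $|h|=O_P(p\lambda^{-1/2})\|a_b-\widehat a_b\|_\wedge$. Lemma B.2 now yields
$$\|a_b-\widehat a_b\|_\wedge=O_P(p^{3/2}\lambda^{-1}T^{-1/2})=o_P(1).$$
By polarization, $\widehat\Omega\overset p\to\kappa\Omega$.

*The resampled residuals.* Put $\widehat a=\widehat a_{\widehat b}$ and $\zeta_t=\widehat a(\mathsf L)\widehat x_t$, with $\widehat x_t=0$ outside $1,\dots,T$. For $p<t\le T$, $\zeta_t$ is a linear combination of the coordinates of the residual, with weights not depending on $t$. We have $|\widehat a|^2=O_P(1/\lambda)$ and
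$$\sum_{t=1}^{T+p}\zeta_t=0,\qquad \frac1T\sum_{t=1}^{T+p}\zeta_t^2=\kappa\omega_N^2+o_P(1).$$
The terms with $t\le p$ or $t>T$ involve only the first and last $p$ observations. They contribute $O_P\{p^2/(\lambda T)\}=o_P(1)$ to the second expression. The centered values $\zeta_{p+1},\dots,\zeta_T$ therefore have empirical variance $\kappa\omega_N^2+o_P(1)$.

The fourth moment conditions give $\max_t|\widehat x_t|^2=O_P(\sqrt T)$. Thus $\max_t\zeta_t^2=O_P(p\sqrt T/\lambda)=o_P(T)$. By the Berry–Esseen inequality, (2) holds with $S_T^*$ replaced by $T'^{-1/2}\sum_t\zeta_t^*$, where $\zeta^*_t=\widehat a(\mathsf L)x_t^*$ are the i.i.d. resampled values.

*The remainder.* Write $\widehat b^\top-\widehat a=(1-z)\widehat h$. By (6), $\|\widehat h\|_\wedge^2=O_P(p^2/\lambda)=o_P(T)$. The sum $\sum_t(\widehat b^\top x_t^*-\zeta_t^*)$ telescopes to the difference of two values of $\widehat h(\mathsf L)x_t^*$. The resampled innovations have covariance at most $\{1+o_P(1)\}\widehat\Sigma_p$, because discarding edge terms and centering can only reduce a sum of squares. Each of the two values therefore has conditional variance $o_P(T)$, which proves (2). ∎

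### Proof of Theorem 4.1

(i) Replacing $\theta$ by $2\pi-\theta$ conjugates (3), so the $B_j$ are real. Both (3) and $W$ are smooth on $[0,2\pi]$, and their derivatives of order less than $d$ agree at the endpoints. Integrating by parts $d+1$ times gives the decay. Also $\log\det W$ is integrable, which is the criterion for being purely nondeterministic of full rank.

The function $(1-\varphi^2)|1-\varphi z|^{-2}$ is a Poisson kernel. As $\varphi\to-1$, it follows that
$$(1-\varphi^2)\Gamma(k)\to(-1)^k\operatorname{diag}(1,4^d).$$
Hence the determinant and the discriminant of $M_f$ are real analytic functions of $\varphi$ that do not vanish identically. Their zeros are isolated.

(ii) Use the notation of Lemma B.1, and write $\|\cdot\|_0$ for $\|\cdot\|_{W^0}$. Then
$$W=W^0/s,\qquad s(\theta)=|1-\varphi z|^2\cosh\{\beta(\pi-\theta)\},$$
so $\|a\|_0\le C\|a\|_{W_N}$. Since $V\ge e^{-\pi\beta}I$, repeated use of (6) gives $|a_1|+n^{-d}|a_2|\le C\|a\|_0$ for $a=(a_1,a_2)$ of degree at most $n$. Consequently,
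$$|a|\le Cn^d\|a\|_0,\qquad |a(1)\Lambda_n^{-1}|\le C\sqrt n\,\|a\|_0. \tag{8}$$
By Lemma B.1(a) and (8), $|A^0_{n'}-A^0_n|\le Cn^{d-1/2}$ for $n\le n'\le2n$. Summing over dyadic blocks gives $|A_n^0|\le Cn^{d-1/2}$.

The function $\log s$ is even, continuous and piecewise smooth on the circle, so its Fourier coefficients $s_k$ are real and $O(k^{-2})$. Put $g(z)=\exp(s_0/2+\sum_{k\ge1}s_kz^k)$, so that $|g|^2=s$. Both $g$ and $1/g$ belong to the Banach algebra of power series with $\sum_k(1+k)^{3/4}|c_k|<\infty$.

Let $m=\lceil p^{3/4}\rceil$, and let $g_m$ and $\check g_m$ be the Taylor polynomials of degree $m$ of $g$ and $1/g$. Their uniform errors on the circle are $O(p^{-9/16})$. Set
$$n=p-m,\qquad n'=p+m+d,\qquad \widetilde A=g_mA_n^0/g(0).$$
Then $\deg\widetilde A\le p$, $\widetilde A(0)=I$ and $|\widetilde A|\le Cp^{d-1/2}$.

Let $h\in\mathcal P_p$ with $\|h\|_{W_N}=1$. The polynomial $\check g_mh$ lies in $\mathcal P_{p+m}$, so it is $W^0$-orthogonal to $A^0_{n'}$. By Lemma B.1(a),
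$$g(0)\langle\widetilde A,h\rangle_W=\langle(g_m/g)A_n^0,\ h/g\rangle_0=\langle A_n^0-A^0_{n'},\ \check g_mh\rangle_0+O(p^{-9/16})=O(p^{-5/8})+O(p^{-9/16}).$$
By (8), the noise contributes
$$|\langle\widetilde A,h\rangle_{R_N}|\le CN^{-1}|\widetilde A|\,|h|\le Cp^{2d-1/2}/N=o(p^{-1/2}).$$
The rows of $\widetilde A-A_p$ lie in $\mathcal P_p$, and $A_p\perp\mathcal P_p$. Therefore $\|\widetilde A-A_p\|_{W_N}=o(p^{-1/2})$.

By Lemma B.1, $A_n^0(1)\Lambda_n^{-1}$ is bounded. Using (8), $n/p\to1$ and $|\widetilde A|^2/N\to0$, we obtain
$$A_p(1)\Lambda_p^{-1}=\frac{g(1)}{g(0)}A_n^0(1)\Lambda_n^{-1}+o(1),\qquad \Sigma_p=\frac{\Sigma_n^0}{g(0)^2}+o(1).$$
Lemma B.1(b) now gives $\Lambda_p\Omega_{p,N}\Lambda_p\to G^{-1}/s(0)$. The $(1,1)$ entry of $\Omega_{p,N}$ thus tends to $\kappa_d(\beta)/(1-\varphi)^2$, and the other entries tend to zero.

(iii) By (8), $\lambda_{p,N}\ge p^{-2d}/C$, so Lemma 4.1 applies.

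Finally, pairing consecutive factors in the infinite product (4) shows that $\kappa_d<1$ for even $d$ and $\kappa_d>1$ for odd $d$. The finite expression in (4) is continuous and tends to $1$ as $\beta\to0$. As $\beta\to\infty$, it has order $1/\beta$ for even $d$ and order $\beta$ for odd $d$. ∎

### Proof of Theorem 4.2

We compare $W_N$ with the spectral density of an exact VAR($p$). This is the Bernstein–Szegő method (Szegő 1975, Chapter XII). For its use with $L^s$ bounds on the Riesz projection, see Denisov and Rush (2017). Here every error must be measured relative to the nearly singular matrix $W_N$.

*An approximating autoregression.* Let $\mathsf B=(\sum_jB_jz^j,\ R_N^{1/2})$, so that $W_N=\mathsf B\mathsf B^*$. Let $\mathsf B_m$ be its truncation to $|j|\le m$, where $m=\lfloor p/(10\log p)\rfloor$. Assumption 3.1(i) gives $\sum_{|j|\le m}|j|\,\|B_j\|\le C\log m$. Hence, for $|\tau|\le1/m$,
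$$\big\|W_N(\theta)^{-1/2}\{\mathsf B_m(e^{\tau+i\theta})-\mathsf B(e^{i\theta})\}\big\|\le\frac{C\log m}{m\sqrt{\ell_N}}=o(1).$$
For $\tau=0$, the bound improves to $K/(m\sqrt{\ell_N})=o(1/\log p)$.

Put $U(z)=\mathsf B_m(z)\mathsf B_m(1/z)^\top$. The rows of $W_N^{-1/2}\mathsf B$ are orthonormal, so
$$W_N(\theta)^{-1/2}U(e^{\tau+i\theta})W_N(\theta)^{-1/2}=I+o(1),$$
with error $o(1/\log p)$ when $\tau=0$. Thus $U^{-1}$ is analytic on this annulus, with norm at most $2/\ell_N\le2p^2$ for large $p$.

By Cauchy's estimate, truncating the Laurent series of $U^{-1}$ at degree $p$ causes an error $O(p^2me^{-p/m})=O(p^{-7})$ on the circle. Call the truncation $W_\circ^{-1}$. Since $U$ is bounded on the circle,
$$(1-\epsilon)W_\circ\le W_N\le(1+\epsilon)W_\circ,\qquad\epsilon=o(1/\log p). \tag{9}$$

*The projection.* The matrix Fejér–Riesz theorem gives $W_\circ^{-1}=F^*F=F_1F_1^*$, where $F$ and $F_1$ are polynomials of degree at most $p$ that are invertible on the closed unit disc. Write
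$$|a|_\theta=(aW_\circ a^*)^{1/2}=|aF^{-1}|=|aF_1^{-*}|,$$
and let $\|a\|_s$ be the $L^s(d\theta/2\pi)$ norm of this function. The $W_\circ$-orthogonal projection on $\mathcal P_p$, with complex coefficients allowed, is
$$\Pi a=a-[aF^{-1}]_{\le0}F-[aF_1^{-*}]_{>p}F_1^*,$$
where brackets retain the indicated Fourier frequencies.

To check this, note that $a-[aF^{-1}]_{\le0}F$ and the last term have only frequencies at least $1$. Symmetrically, $\Pi a$ has only frequencies at most $p$. Both subtracted terms are orthogonal to each $h\in\mathcal P_p$, because $hF^{-1}$ has frequencies at least $1$ and $hF_1^{-*}$ has frequencies at most $p$.

The Riesz projection has norm $O(s)$ on $L^s$ for $s\ge2$. Hence $\|\Pi a\|_s\le Cs\|a\|_s$.

*Comparison.* Let $a=a_b$ with $b\ne0$, and let $v=a(0)F(0)^{-1}$. The polynomials $a-\Pi a$ and $vF$ have degree at most $p$ and the same constant term, and both are $W_\circ$-orthogonal to $\mathcal P_p$. They are therefore equal, so $|a-\Pi a|_\theta=|v|$ for all $\theta$.

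By (5), $\Pi(aW_NW_\circ^{-1})=0$. Together with (9), this gives
$$\|\Pi a\|_s=\|\Pi\{a(I-W_NW_\circ^{-1})\}\|_s\le Cs\epsilon\,(|v|+\|\Pi a\|_s).$$
With $s=\log p$, we get $\|\Pi a\|_s=o(|v|)$.

Now $|\Pi a|_\theta$ is comparable to the Euclidean norm of $(\Pi a)\mathsf B_m$, a trigonometric polynomial of degree at most $2p$. Nikolskii's inequality gives
$$\sup_\theta|\Pi a|_\theta\le Cp^{1/s}\|\Pi a\|_s=o(|v|).$$
Thus $aW_Na^*=\{1+o(1)\}|v|^2$ uniformly in $\theta$. By (5), the value of this function at zero is $b^\top(\Omega+R_N)b$, and its average is $b^\top\Omega_{p,N}b$. Hence $\Omega_{p,N}\to\Omega$. Validity follows from Lemma 4.1 and $\lambda_{p,N}\ge\ell_N$. ∎

### Proof of Corollary 4.3

The condition in (i) implies $p/(\sqrt N\log^2p)\to\infty$, as one sees by treating $p\le N$ and $p>N$ separately. It also gives $N^2p^3=O(p^7)=o(T)$. Since $\ell_N\ge1/(KN)$, Theorem 4.2 applies. Part (ii) is Theorem 4.1 with $d=1$. ∎

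### Proof of Proposition 4.4

We compare the Beveridge–Nelson decompositions (Phillips and Solo 1992) of the true and approximating processes, in the manner of Céa's lemma for Galerkin approximations.

Fix $b$, and let $H_p$ be the span of the coordinates of $x_{t-1},\dots,x_{t-p}$. Define
$$g_t=\sum_{k\ge1}\mathsf P_t(b^\top f_{t+k}),\qquad e_t=b^\top x_t+g_t-g_{t-1}.$$
Then $e_t$ is uncorrelated with all past factors and noises. So $e_t\perp H_p$, and $\{e_t\}$ is white noise. Comparing variances of partial sums gives $\|e_t\|^2=b^\top(\Omega+R_N)b$.

By (5), $\widetilde e_t=a_b(\mathsf L)x_t$ is also orthogonal to $H_p$. It has the form $b^\top x_t+\widetilde g_t-\widetilde g_{t-1}$ with $\widetilde g_{t-1}\in H_p$. Apply (7) to consecutive values of $g_t-\widetilde g_t$. For every $v\in H_p$,
$$\tfrac12\|e_t-\widetilde e_t\|^2=-\langle e_t-\widetilde e_t,\ g_{t-1}-\widetilde g_{t-1}\rangle=-\langle e_t-\widetilde e_t,\ g_{t-1}-v\rangle .$$
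Consequently,
$$\Big|\sqrt{b^\top\Omega_{p,N}b}-\sqrt{b^\top(\Omega+R_N)b}\Big|\le2\operatorname{dist}(g_{t-1},H_p).$$
The variable $g_{t-1}$ can be approximated by finite combinations of lagged factors. In each such combination, replacing $f$ by $x$ costs $O(N^{-1/2})$. The distance therefore tends to zero, and Lemma 4.1 completes the proof. ∎

## Appendix B. Auxiliary lemmas and proofs

### B.1 An exactly solvable prediction problem

Let $(\xi_t,\eta_t)$ have spectral density
$$V(\theta)=\begin{pmatrix}\cosh\{\beta(\pi-\theta)\}&i\sinh\{\beta(\pi-\theta)\}\\-i\sinh\{\beta(\pi-\theta)\}&\cosh\{\beta(\pi-\theta)\}\end{pmatrix},\qquad0<\theta<2\pi .$$
Put $\chi_t=(1-\mathsf L)^d\eta_t$, and let $W^0$ be the spectral density of $(\xi_t,\chi_t)$. For $n\ge d$, predict $(\xi_t,\chi_t)$ from $n$ lags of $\xi$ and $n-d$ lags of $\chi$. Let $A_n^0$ be the error filter and $\Sigma_n^0$ the error covariance. Set $\Lambda_n=\operatorname{diag}(1,n^d)$.

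**Lemma B.1.**

*(a) $\Sigma_n^0$ has a positive definite limit, and $\|A^0_{n'}-A^0_n\|_{W^0}^2\le C(n'-n)/n^2$ for $n'\ge n$.*

*(b) $\Lambda_n^{-1}A_n^0(1)^\top(\Sigma_n^0)^{-1}A_n^0(1)\Lambda_n^{-1}$ converges to a positive definite matrix $G$, and $(G^{-1})_{11}=\kappa_d(\beta)\cosh\pi\beta$.*

**Proof.** *Step 1: whitening.* Put $Z_t=\xi_t+i\eta_t$, $\alpha=-i\beta$ and $\gamma=\sinh(\pi\beta)/(\pi\beta)$. Integration gives
$$\mathbb EZ_sZ_k=0,\qquad \mathbb EZ_s\bar Z_k=\frac{2\gamma\alpha}{s-k+\alpha}.$$
This is the Cauchy matrix of a pure Fisher–Hartwig jump, whose explicit solvability is classical (Böttcher and Silbermann 2006). We derive the form that we need.

Let $\rho_n=\binom{n+\alpha}n$. With $\Delta$ the forward difference in $s$, define
$$(\mathcal Iv)(n)=\sum_{s=0}^n(-1)^{n-s}\binom ns\binom{s+\alpha}nv(s)=\Delta^n\Big[\binom{s+\alpha}nv(s)\Big]_{s=0}.$$
For $0\le k<n$, the function $\binom{s+\alpha}n/(s-k+\alpha)$ is a polynomial of degree $n-1$. Hence $(\mathcal IZ)(n)$ is uncorrelated with $Z_0,\dots,Z_{n-1}$.

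For $k=n$, this function differs from a polynomial of degree less than $n$ by $1/(s-n+\alpha)$, whose $n$th difference at zero is $1/(\alpha\bar\rho_n)$. The coefficient of $Z_n$ in $(\mathcal IZ)(n)$ is $\rho_n$, so $\mathbb E|(\mathcal IZ)(n)|^2=2\gamma$.

Thus the real and imaginary parts of the $(\mathcal IZ)(n)$ are all uncorrelated, with variance $\gamma$. The error covariance for predicting $(\xi_n,\eta_n)$ from times $0,\dots,n-1$ is $\sigma_n^2I$, where
$$\sigma_n^2=\frac\gamma{|\rho_n|^2}=\gamma\prod_{j=1}^n\Big(1+\frac{\beta^2}{j^2}\Big)^{-1}\longrightarrow1 .$$
Finally, $\binom ns\binom sj=\binom nj\binom{n-j}{s-j}$ gives
$$\mathcal I\binom{\cdot}{j}=\rho_j\binom{\cdot}{j}. \tag{10}$$

*Step 2: proof of (a).* Let $X_n$ collect $\xi_0,\dots,\xi_{n-1}$ and $\chi_d,\dots,\chi_{n-1}$. Adjoin the coordinates $\Delta^j\eta_0$ for $j<d$. The resulting linear map of $(\xi_t,\eta_t)_{0\le t<n}$ has determinant $\pm1$. The coordinate directions of the adjoined variables are the sequences $\xi_t=0$, $\eta_t=\binom tj$.

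By Step 1, the block of the inverse covariance matrix that belongs to the adjoined variables is
$$\mathsf G_n=\gamma^{-1}\Big[\operatorname{Re}(\rho_j\bar\rho_k)\sum_{t=0}^{n-1}\binom tj\binom tk\Big]_{0\le j,k<d}.$$
The Schur determinant formula gives $\det\operatorname{Cov}(X_n)=\det\mathsf G_n\prod_{t<n}\sigma_t^4$. Therefore
$$\det\Sigma_n^0=\sigma_n^4\,\frac{\det\mathsf G_{n+1}}{\det\mathsf G_n}.$$

Since $\det\mathsf G_n$ is a nonzero polynomial in $n$, we obtain $\det\Sigma_n^0\to1$ and $\det\Sigma_n^0/\det\Sigma^0_{n+1}=1+O(n^{-2})$. The matrices $\Sigma_n^0$ decrease. So their limit is positive definite, and $\|\Sigma_n^0-\Sigma^0_{n+1}\|=O(n^{-2})$. Part (a) follows from $\|A^0_{n'}-A^0_n\|_{W^0}^2=\operatorname{tr}(\Sigma_n^0-\Sigma^0_{n'})$.

*Step 3: reduction to least squares.* Let $J_n(\mu,\nu)$ be the quadratic form of $\operatorname{Cov}(X_n)^{-1}$ at the vector whose $\xi$ entries equal $\mu$ and whose $\chi$ entries equal $\nu$. Identify $J_n$ with its $2\times2$ matrix. The prediction error decomposition gives
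$$J_{n+1}-J_n=A_n^0(1)^\top(\Sigma_n^0)^{-1}A_n^0(1). \tag{11}$$

For a surjective matrix $D$, we have $x^\top(D\Sigma D^\top)^{-1}x=\min_{Dv=x}v^\top\Sigma^{-1}v$. Together with (10), this yields
$$\gamma J_n(\mu,\nu)=\min_{c_0,\dots,c_{d-1}\in\mathbb R}\ \sum_{t=0}^{n-1}\Big|\mu+i\sum_{j=0}^dc_j\rho_j\binom tj\Big|^2,\qquad c_d=\nu .$$
In particular, the entries of $J_n$ are rational functions of $n$. Rescale $c_j$ by $n^{-j}$. The Gram matrices converge, and monomials of different degrees are linearly independent. Hence
$$\frac\gamma nJ_n(\mu,\nu n^{-d})\longrightarrow\min_{c_0,\dots,c_{d-1}}\int_0^1\Big|\mu w+\sum_{j=0}^dc_jv_jt^j\Big|^2dt,\qquad c_d=\nu. \tag{12}$$
Here $\mathbb C$ is identified with $\mathbb R^2$, $w=(1,0)^\top$ and $v_j=i\rho_j/j!$.

*Step 4: eliminating $c_0,\dots,c_{d-1}$.* We use the elimination that underlies Cauchy's determinant and the Müntz distance formula. Define
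$$D_k(j)=\begin{pmatrix}1&0\\0&\frac{j-k}{j+k+1}\end{pmatrix},\qquad E_k(j)=\begin{pmatrix}j^2&-\beta(j-k)\\\beta(j+k)&j^2-k^2\end{pmatrix}.$$
For $k\ge1$, let $O_k$ be the rotation through $\vartheta_k=\arctan(2\beta/k)$.

Project $xt^j$ and $yt^l$ off the function $(0,1)^\top t^k$ in $L^2([0,1];\mathbb R^2)$. The residuals have inner product
$$\frac{x\cdot y}{j+l+1}-\frac{(2k+1)x_2y_2}{(j+k+1)(l+k+1)}=\frac{D_k(j)x\cdot D_k(l)y}{j+l+1}.$$
So if $v_k$ is a nonzero multiple of $(0,1)^\top$, minimizing over $c_k$ amounts to multiplying each coefficient of $t^j$ by $D_k(j)$. A common rotation does not change the integral. Step $k$ of the elimination is
$$v_j\mapsto O_{k+1}D_k(j)v_j,\qquad w\mapsto O_{k+1}D_k(0)w .$$

We claim that before step $k$, the vectors $v_k,\dots,v_d$ are nonzero and satisfy
$$v_k\in\mathbb R(0,1)^\top,\qquad E_k(j)v_j\in\mathbb Rv_{j-1}\quad(k<j\le d). \tag{13}$$
For $k=0$, $E_0(j)$ is multiplication by $j(j+i\beta)$, and $j(j+i\beta)\rho_j=(j^2+\beta^2)\rho_{j-1}$. So (13) holds.

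For the induction, direct multiplication gives
$$D_k(j-1)E_k(j)=E_{-(k+1)}(j)D_k(j).$$
The matrices $E_{\pm l}(j)$ have the same scalar and antisymmetric parts. Their traceless symmetric parts have first rows $(l^2/2,\pm\beta l)$, at angles $\pm\vartheta_l$. Conjugation by $O_l$ adds $2\vartheta_l$ to this angle, so
$$O_lE_{-l}(j)O_l^\top=E_l(j).$$
These two identities carry the second relation in (13) to the new vectors. The new $v_k$ is zero. The new $v_{k+1}$ therefore lies in $\ker E_{k+1}(k+1)=\mathbb R(0,1)^\top$. The vectors remain nonzero because $D_k(j)$ is invertible for $j>k$. This proves the claim.

Now follow $w$. Suppose that $w=(\omega,0)^\top$ before an even step $k$. After that step, $w=\omega\cos\vartheta_{k+1}\,(1,\tan\vartheta_{k+1})^\top$. Since $\frac{k+1}{k+2}\tan\vartheta_{k+1}=\tan\vartheta_{k+2}$, the next step gives
$$w=\omega\,\frac{\cos\vartheta_{k+1}}{\cos\vartheta_{k+2}}\,(1,0)^\top .$$
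After all $d$ steps, the first coordinate of $w$ therefore satisfies
$$w_1^{-2}=\prod_{j=1}^d(1+4\beta^2/j^2)^{(-1)^{j+1}}.$$
The limit in (12) is $\int_0^1|\mu w+\nu vt^d|^2dt$, where $v=v_d$ is a nonzero multiple of $(0,1)^\top$.

*Step 5: proof of (b).* The three distinct entries of $\gamma J_n$ are
$$|w|^2n+o(n),\qquad\frac{w\cdot v}{d+1}n^{d+1}+o(n^{d+1}),\qquad\frac{|v|^2}{2d+1}n^{2d+1}+o(n^{2d+1}).$$
They are rational in $n$, so their expansions at infinity may be differenced. By (11), the limit $G$ exists, and $\gamma G$ is the Gram matrix of $w$ and $v$. It is positive definite, and $(G^{-1})_{11}=\gamma/w_1^2=\kappa_d(\beta)\cosh\pi\beta$. ∎

### B.2 Estimates for the factor model

Let $H=\widehat Q^\top Q/N$ and $\widehat b=H^\top\widehat Q^\top c$. Let $\widehat x_t$ be the series $H^{-1}\widehat f_t$, centered at its sample mean. Let $\mathsf T=\operatorname{Cov}(x_t,\dots,x_{t-p})$, and let $\widehat{\mathsf T}$ be the corresponding block Toeplitz matrix of sample autocovariances of $\widehat x_t$. We identify a row polynomial with its coefficient vector.

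**Lemma B.2.** *Suppose that Assumptions 3.1 and 4.1 hold and $p^3=o(T)$. Then $H^\top H\overset p\to I$, $\widehat b-Q^\top c\overset p\to0$ and $\sum_{t=1}^T|\widehat x_t-x_t|^2=O_P(1)$. For any deterministic sequence of vectors $a$,*
$$\|\widehat{\mathsf T}-\mathsf T\|=O_P(p/\sqrt T),\qquad|a(\widehat{\mathsf T}-\mathsf T)|=O_P(|a|\sqrt{p/T}).$$
*The two choices of divisor change $\widehat{\mathsf T}$ by $O_P(p^2/T)$.*

**Proof.** A quadratic form in independent centered vectors of fixed dimension and bounded fourth moments has variance at most $C\|M\|_F^2$, where $M$ is its matrix. The same bound holds for quadratic forms in $(f_t)$ or $(x_t)$, which are images of such vectors under bounded linear operators. In particular, the sample autocovariances of $f_t$ at fixed lags have error $O_P(T^{-1/2})$.

For $1\le k\le k_0$, each of the sums $\sum_tu_{t+k}y_t^\top$ and $\sum_tQf_{t+k}u_t^\top$ has uncorrelated terms. Also $|\bar y|^2=O_P(N/T)$. With $P=QQ^\top/N$, second moments give
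$$\|\widetilde\Gamma_y(k)-Q\Gamma(k)Q^\top\|=O_P(N/\sqrt T),\qquad|c^\top(I-P)\widetilde\Gamma_y(k)|=O_P(\sqrt{N/T}).$$
By Assumption 3.1(ii) and Weyl's inequality, the diagonal matrix $\widehat D$ of the leading $r$ eigenvalues of $\widetilde L$ satisfies $\|\widehat D^{-1}\|=O_P(N^{-2})$. From $\widehat Q=\widetilde L\widehat Q\widehat D^{-1}$, we obtain
$$\|(I-P)\widehat Q\|=O_P(\sqrt{N/T}),\qquad|c^\top(I-P)\widehat Q|=O_P(T^{-1/2}).$$

The first three assertions now follow from $\sum_t|u_t|^2=O_P(NT)$, $T|\bar x|^2=O_P(1)$ and the identities
$$HH^\top=I-\widehat Q^\top(I-P)\widehat Q/N,\qquad \widehat Q^\top c=HQ^\top c+\widehat Q^\top(I-P)c,$$
$$\widehat f_t=Hx_t+\widehat Q^\top(I-P)u_t/N .$$

Let $X$ have rows $T^{-1/2}(x_t^\top,\dots,x_{t-p}^\top)$ for $1\le t\le T+p$, with unobserved entries set to zero. Define $\widehat X$ in the same way. With divisor $T$, $\widehat{\mathsf T}=\widehat X^\top\widehat X$.

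Each coordinate of $aX^\top X$ is a quadratic form whose matrix has squared Frobenius norm at most $|a|^2/T$. Summability of the autocovariances gives $\|\mathbb EX^\top X-\mathsf T\|\le Cp/T$. Therefore
$$\mathbb E|a(X^\top X-\mathsf T)|^2\le Cp|a|^2/T .$$
Summing over coordinate vectors gives $\|X^\top X-\mathsf T\|=O_P(p/\sqrt T)$, and so $\|X\|=O_P(1)$. Since $\|\widehat X-X\|_F=O_P(\sqrt{p/T})$, both bounds pass to $\widehat{\mathsf T}$.

Finally, the sample autocovariances are uniformly $O_P(1)$. Changing the divisor therefore changes $\widehat{\mathsf T}$ by $O_P(p^2/T)=o_P(\sqrt{p/T})$, which preserves both bounds. ∎
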